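# BOUNDED RELATIVE ERROR FROM A BOUNDED EXPECTED NUMBER OF STEPS FOR EXCEEDANCE PROBABILITIES OF LIGHT-TAILED MARKOV RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

Importance sampling evaluates a boundary crossing probability by generating entire trajectories, so its cost grows with the rarity of the event even when its relative error is bounded. We show that this growth can be avoided. Consider a regenerative Markov random walk in $\mathbf R^d$ that has exponential moments and a known eigenvalue function and satisfies a lattice or Cramér condition. Given one draw from a saddlepoint weight on the target, we construct an unbiased estimate that has bounded relative error and simulates a bounded expected number of steps. Both bounds are uniform over remote space-time targets that avoid the mean direction, have their most likely points within the range of tilting and, in the nonlattice case, are mildly regular. Under a moment condition at twice the tilting parameter, the steps can be drawn from the original kernel and no eigenfunction is needed.

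**1. Introduction.** Let $\widehat p$ be an unbiased Monte Carlo estimate of a small probability $p$. Averaging independent copies gives a relative standard error $\delta$ at an expected cost of order $\delta^{-2}\mathcal W$ at most, where

$$\mathcal W=E(\text{cost of }\widehat p\,)\cdot E\widehat p^{\,2}/p^2. \tag{1.1}$$

Direct Monte Carlo has $\mathcal W\ge 1/p$. The theory of rare event simulation has concentrated on the second factor in (1.1). We ask whether the product can be kept bounded, so that a rare event costs no more, in order of magnitude, than an ordinary one.

Let $S_n=\xi_1+\cdots+\xi_n$ be a $d$-dimensional random walk whose increments are i.i.d. or are driven by a Markov chain. Chan and Lai [6] studied the exceedance probabilities

$$p_c=P\Big\{\max_{s_0c\le n\le s_1c}ng(S_n/n)\ge c\Big\}, \tag{1.2}$$

$$p_n=P\{g(S_n/n)\ge b\}. \tag{1.3}$$

Glasserman and Wang [11] had shown that a single exponential tilt can fail badly for such events. Under conditions on the manifold of minimum rate points, Chan and Lai obtained mixtures of tilts with second moments $O(p_c^2)$ and $O(\sqrt n\,p_n^2)$. This gives $\mathcal W=O(c)$ for (1.2) and $\mathcal W=O(n^{3/2})$ for (1.3). In the Markov case their method uses the maximal eigenvalue $e^{\psi(\theta)}$ of the tilted kernel and its eigenfunction.

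State-dependent tilting is logarithmically efficient for uniformly recurrent chains [10]. Blanchet, Leder and Glynn [3] showed that it gives $\mathcal W=O(n)$ for i.i.d. increments and smooth convex sets. Logarithmic efficiency has also been established for sequential Monte Carlo [7], and for hitting convex sets and their unions [8, 16]. All these methods, like Siegmund's [15] original one, generate whole trajectories, whose length is of order $\log(1/p)$. Asymptotic approximations such as those in [5] avoid this cost, but have a bias that replication does not reduce.

The closest work to ours is that of Agarwal, Dey and Juneja [1], who apply importance sampling to the saddlepoint inversion integral. They obtain vanishing relative error with an effort per sample that does not depend on $n$. Their setting is an i.i.d. sum at a fixed time, with a known and suitably integrable characteristic function, and a target that is essentially an affine image of an orthant. Devroye [9] had earlier considered generating i.i.d. sums in constant average time. Neither work treats events that depend on the whole path, or Markov dependence.

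We show that $\mathcal W=O(1)$ for the probability that $(n,S_n)$ ever enters a set $B$, uniformly over a large class of sets. The class includes (1.2), (1.3) and multidimensional ruin problems, with no convexity, manifold or Hessian condition. For lattice walks it contains *every* remote subset of a cone of directions that excludes the mean and lies within the range of tilting. We assume exponential moments and, unlike [6], a Cramér condition in the nonlattice case. As in [6], we take as given the function $\psi$ and a sampling density built from the rate function. Preparing that density is a deterministic problem whose cost is not counted in $\mathcal W$.

Section 2 states the results. Section 3 shows how to estimate without bias the probability of being near a given point at time $n$ from a bounded expected number of regeneration cycles. Section 4 shows that it suffices, on average over the target, to look back a bounded number of steps to decide whether a visit is the first one. Section 5 gives explicit sampling densities for standard targets, and shows that order $n^2$ steps can be necessary when $\psi$ is unknown.

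Several known devices enter the construction. Decomposing a crossing probability by the crossing time and looking backward is classical [5, 18], and sampling a point of the target first is familiar from the simulation of unions [12]. We also use randomized truncation [14], a series estimate of a reciprocal [4], and a variant of the Poisson estimator [2, 17].

**2. Exceedance probabilities at bounded cost.**

2.1. *Assumptions on the random walk.* Let $(X_n,S_n)$ be a Markov additive process with $S_0=0$ and increments in $\mathbf E$, where $\mathbf E=\mathbf Z^d$ (the lattice case) or $\mathbf E=\mathbf R^d$. Put $Z_n=(n,S_n)$. Under the minorization condition of Ney and Nummelin [13], the split chain has regeneration times $0<\tau=\tau(1)<\tau(2)<\cdots$, which we assume finite, and a regeneration law $\nu$. We use only the following property. With $\tau(0)=0$, the *cycles* $(\xi_{\tau(k)+1},\dots,\xi_{\tau(k+1)})$, $k\ge0$, are independent, and for $k\ge1$ they have the law of the first cycle under $P_\nu$. For i.i.d. increments, $\tau=1$.

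For a string $\omega=(\xi_1,\dots,\xi_j)$ let

$$|\omega|=j,\qquad \|\omega\|=\sum_{i\le j}(1+|\xi_i|),\qquad Z(\omega)=\Big(j,\sum_{i\le j}\xi_i\Big),$$

and let $\omega_i$ denote the first $i$ increments. Let $\Theta\subset\mathbf R^d$ be compact and convex, with $0$ in its interior $\Theta^o$. Suppose that for each $\theta\in\Theta$ the equation $E_\nu e^{\theta'S_\tau-\tau\psi(\theta)}=1$ has a solution $\psi(\theta)$. Write

$$\langle\theta,y\rangle=\theta'x-n\psi(\theta)\qquad\text{for }y=(n,x)\in\mathbf R^{d+1}.$$

Let $\mathbf T=[-\pi,\pi]^{d+1}$ in the lattice case and $\mathbf T=[-\pi,\pi]\times\mathbf R^d$ otherwise. The following conditions are assumed throughout, (C1) and (C3) both for the given initial law and for $\nu$.

(C1) For some $\varepsilon_0>0$, $\ \sup_{\theta\in\Theta}E\sum_{j=1}^{\tau}\exp\{\langle\theta,Z_j\rangle+\varepsilon_0\|\omega_j\|\}<\infty$.

(C2) For every $\delta>0$, $\ \inf\{E_\nu(1-\cos t'Z_\tau):t\in\mathbf T,\ |t|\ge\delta\}>0$.

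(C3) For each $\theta\in\Theta$, one cycle of the split chain can be simulated under a law $Q_\theta$ that dominates $P$. If $L_j$ is the likelihood ratio $dP/dQ_\theta$ of the first $j$ steps and $W_j=L_je^{\langle\theta,Z_j\rangle}$, then for some $q\in(2,3]$,

$$\sup_{\theta\in\Theta}E_{Q_\theta}\Big[\tau+\Big(\sum_{j=1}^{\tau}W_j\Big)^q\Big]<\infty.$$

For i.i.d. increments whose moment generating function is finite near $\Theta$, (C1) holds, and (C3) holds with $W_1=1$ for the tilted law. In that case (C2) is Cramér's condition or, on the lattice, the requirement that the increments not lie in a coset of a proper subgroup. In general, (C1) is a uniform version, with some slack, of the finiteness of eigenmeasures studied in [5, 6].

Suppose that (C1) holds with $2\langle\theta,Z_j\rangle$ in place of $\langle\theta,Z_j\rangle$. Then it holds as stated, by comparison with $\theta=0$. Moreover, (C3) holds with $Q_\theta=P$ and $q$ close to 2, since $(\sum W_j)^q\le 2^q\sum j^{2q}W_j^q$ and $\langle\theta,Z_j\rangle=O(\|\omega_j\|)$. Thus only the original chain has to be simulated.

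By (C1) and the implicit function theorem, $\psi$ is analytic near $\Theta$, and $\psi(0)=0$. Under the tilted cycle law, $S_\tau-\tau\nabla\psi(\theta)$ has mean zero and a covariance matrix proportional to $\nabla^2\psi(\theta)$. This matrix is positive definite by (C2). Let $\mu_0=\nabla\psi(0)$.

2.2. *Target sets and main results.* For a nonempty Borel set $B\subset\mathbf N\times\mathbf E$, where $\mathbf N=\{1,2,\dots\}$, let

$$T=\inf\{n\ge1:Z_n\in B\},\qquad p(B)=P\{T<\infty\}.$$

Each $z=(n,x)\in\mathbf N\times\mathbf Z^d$ labels a *cell* $\Delta_z=\{n\}\times((x+[0,1)^d)\cap\mathbf E)$. Let $\mathcal Z$ be the set of $z$ whose cells meet $B$. Define

$$I(y)=\max_{\theta\in\Theta}\langle\theta,y\rangle,\qquad \gamma(z)=n^{-d/2}e^{-I(z)},\qquad \Gamma(B)=\sum_{z\in\mathcal Z}\gamma(z), \tag{2.1}$$

and let $\theta_z$ be the maximizer in $I(z)$. The function $I$ is nonnegative, convex, positively homogeneous and Lipschitz. For $x/n\in\nabla\psi(\Theta)$, $\gamma(z)$ is the order of the saddlepoint approximation to $P\{Z_n\in\Delta_z\}$.

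Fix $K\ge1$ and put $I_B=\inf_{z\in\mathcal Z}I(z)$. Call $z\in\mathbf N\times\mathbf Z^d$ *critical* if $I(z)\le(1+1/K)I_B$. We use the following conditions on $B$.

(R1) $|x/n-\mu_0|\ge1/K$ for all $(n,x)\in\mathcal Z$.

(R2) In the nonlattice case, for every critical $z=(n,x)$ and $0<r<1$, the points of $x+[0,1)^d$ within distance $r$ of the boundary of the section $B_n=\{x':(n,x')\in B\}$ have Lebesgue measure at most $Kn^Kr^{1/K}$.

(R3) Every critical $z\in\mathcal Z$ is within distance $K$ of some $z'=(n',x')$ with $\Delta_{z'}\subset B$ and $x'/n'\in\nabla\psi(\Theta)$.

In the lattice case these conditions hold for every set whose slopes $x/n$ lie in $\nabla\psi(\Theta)$ and satisfy (R1).

The role of the mixing density in [6] is played by a probability density $v$ on $\mathbf R^{d+1}$ such that

$$v(y)\ge\frac{\gamma(z)}{K\,\Gamma(B)}\qquad\text{for all }z\in\mathcal Z\text{ and }y\in z+[0,1)^{d+1}. \tag{2.2}$$

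One can always take $v=\gamma(z)/\Gamma(B)$ on these cubes.

Our estimate makes one draw from $v$, one evaluation of $v$ and one evaluation of $(\theta_z,\psi(\theta_z),\nabla\psi(\theta_z))$. Its *cost* counts everything else: simulated steps with their likelihood ratios, tests of membership in $B$, draws from standard distributions, and elementary operations on real numbers. Below, $C$ and $\varepsilon$ denote positive constants that may change from line to line. Except in statements about specific families of targets, they depend only on the walk, $\Theta$, the laws $Q_\theta$ and $K$.

THEOREM 1. *Assume* (C1)–(C3). *There is a constant $C$ such that, whenever $B$ satisfies* (R1)–(R3), *$I_B\ge C$ and $v$ satisfies* (2.2), *the estimate $\widehat p$ defined in* (4.7) *satisfies*

$$E\widehat p=p(B),\qquad E\widehat p^{\,2}\le Cp(B)^2,\qquad E(\text{cost of }\widehat p\,)\le C.$$

The proof is given in Section 4. It uses the next theorem, which says that adding up the saddlepoint approximations gives the right order of magnitude, whatever the shape of the target. Theorem 2 and Corollary 1 are proved in the Appendix.

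THEOREM 2. *Assume* (C1)–(C3). *There is a constant $C$ such that $C^{-1}\Gamma(B)\le p(B)\le C\Gamma(B)$ whenever $B$ satisfies* (R1) *and* (R3) *and $I_B\ge C$.*

COROLLARY 1. *Assume* (C1)–(C3). *Let $D=\{(s,x):s\in J,\ H(s,x)\ge0\}$ be nonempty, where $J\subset[0,\infty)$ is a closed interval and $H$ is Borel. Suppose that $0\notin\overline D$ and that $|x-s\mu_0|\ge\delta s$ on $D$ for some $\delta>0$. Suppose also that every minimizer $(s,x)$ of $I$ on $\overline D$ satisfies:*

(i) *$s>0$ and $x/s\in\nabla\psi(\Theta^o)$;*

(ii) *near $(s,x)$, $H$ is Lipschitz and increases at a rate bounded away from zero along some fixed spatial direction.*

*Then, for some $K$, the sets $B_c=cD\cap(\mathbf N\times\mathbf E)$ satisfy the conditions of Theorem* 1 *for all large $c$ such that $cJ$ contains an integer. Hence $\mathcal W=O(1)$ for densities satisfying* (2.2).

For (1.2) take $J=[s_0,s_1]$ and $H=sg(x/s)-1$. For (1.3) take $J=\{1\}$, $c=n$ and $H=g(x)-b$. In both cases (ii) holds if $g$ is continuously differentiable with nonzero gradient near the minimizing slopes. The ruin problem of [11] has $J=[0,\infty)$ and $H=\max(x_1,x_2)-1$.

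**3. Estimating the renewal measure from a bounded number of cycles.** Fix $\theta\in\Theta$. All bounds in this section are uniform in $\theta$. Define measures on strings by

$$\Pi_\theta(\cdot)=E_\nu[e^{\langle\theta,Z_\tau\rangle};\omega_\tau\in\cdot],\qquad \Pi^*_\theta(\cdot)=E_\nu\sum_{j=1}^\tau e^{\langle\theta,Z_j\rangle}\mathbf 1_{\{\omega_j\in\cdot\}}.$$

Then $\Pi_\theta$ is a probability measure, $\Pi_\theta\le\Pi_\theta^*$, and $\int e^{\varepsilon_0\|\omega\|}d\Pi^*_\theta\le C$. Let $F_\theta$ be the law of $Z(\omega)$ under $\Pi_\theta$. Its mean is $\bar\tau\,(1,\nabla\psi(\theta))$, where $1\le\bar\tau\le C$. We shall estimate integrals with respect to the renewal measure $U_\theta=\sum_{k\ge0}F_\theta^{*k}$.

3.1. *Weighted draws.* A *weighted draw* from a measure $\Pi$ is a random pair $(\omega,W)$ with $W\ge0$, $EW^q\le C$ and $E[Wf(\omega)]=\int f\,d\Pi$ for all $f\ge0$. A cycle simulated from $\nu$ gives the weighted draw $(\omega_\tau,W_\tau)$ from $\Pi_\theta$. Choosing $\omega_j$ with probability proportional to $W_j$, and assigning it the weight $\sum_{j\le\tau} W_j$, gives a weighted draw from $\Pi^*_\theta$. By Hölder's inequality, every weighted draw satisfies

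$$E[W^2f(\omega)]\le C\Big(\int f^{1/\alpha}d\Pi\Big)^\alpha\quad\text{for }f\ge0,\qquad\text{where }\alpha=\frac{q-2}{q-1}. \tag{3.1}$$

LEMMA 1. *A weighted draw from $\Pi_\theta^{\otimes m}$ can be obtained from $m^2$ simulated cycles, with a bound on $EW^q$ that does not depend on $m$.*

PROOF. From $m$ independent weighted cycles choose one with probability proportional to its weight, and assign it the average weight $\overline W$. This preserves the mean of $Wf(\omega)$. Since $(1+x)^q\le1+qx+C(x^2+|x|^q)$ for $x\ge-1$, the Marcinkiewicz–Zygmund inequality gives $E\overline W^q\le1+C/m$. Repeat this $m$ times independently and multiply the weights. □

3.2. *Powers of a transform.* The mean of $F_\theta$ involves the unknown number $\bar\tau$. We therefore put $\kappa=1/(2\bar\tau)$ and work with

$$R_\theta=(1-\kappa)\delta_0+\kappa F_\theta,$$

whose mean $b_\theta=(1,\nabla\psi(\theta))/2$ is known. The binomial expansion gives

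$$U_\theta=\kappa\sum_{k\ge0}R_\theta^{*k}. \tag{3.2}$$

Let $\varphi(w)=\int e^{w'y}R_\theta(dy)$ for complex $w$, and let $e_0$ be the unit vector in the time direction.

LEMMA 2. *There are $C_1,\varepsilon_1>0$ such that, for $|s|\le\varepsilon_0/2$ and $t\in\mathbf T$,*

$$|\varphi(se_0+it)|\le\overline\varphi(s,t):=\exp\{s/2+C_1s^2-\varepsilon_1\min(|t|^2,1)\}. \tag{3.3}$$

PROOF. By (C1), $\varphi(se_0)\le1+s/2+C_1s^2$. Consider the probability measure $R'(dy)=e^{se_0'y}R_\theta(dy)/\varphi(se_0)$. It has mass at least $\varepsilon$ at $0$, and on any ball $\{|y|\le A\}$ it dominates a fixed multiple of $F_0$. Hence, for some $\varepsilon_A>0$,

$$1-\Big|\frac{\varphi(se_0+it)}{\varphi(se_0)}\Big|^2=\iint\{1-\cos t'(y-\tilde y)\}R'(dy)R'(d\tilde y)\ge\varepsilon_A E_\nu[1-\cos t'Z_\tau;|Z_\tau|\le A].$$

By (C2), $Z_\tau$ is not confined to a linear hyperplane. So there is $A_0$ such that, for all $A\ge A_0$, the last expectation is at least $\varepsilon|t|^2$ when $|t|\le1/A_0$. For $|t|\ge1/A_0$, (C2) bounds it below by a positive constant once $A$ is large. This proves (3.3). □

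The algorithm has one tuning constant $\beta\in(0,1)$. We fix it so that

$$\beta\le\alpha\varepsilon_0/4,\qquad 4C_1\beta\le1,\qquad \beta\sup_\theta E(W|\omega|)^2\le1,$$

where $(\omega,W)$ is a weighted cycle. The supremum is finite by (3.1).

To estimate $\kappa$, let $P\{N_0=j\}=(\beta/2)(1-\beta/2)^j$ for $j\ge0$. From independent weighted cycles $(\omega^{(i)},W^{(i)})$ form

$$\widehat\kappa=\prod_{i=1}^{N_0}\frac{1-\beta W^{(i)}|\omega^{(i)}|}{1-\beta/2}.$$

Each numerator has mean $1-\beta\bar\tau$ and second moment at most $1-\beta$. Summing two geometric series gives $E\widehat\kappa=\kappa$ and $E\widehat\kappa^2\le1$. The expected cost of $\widehat\kappa$ is bounded.

Since the constant and linear terms of $\varphi(w)$ are known, only a remainder of order $|w|^2$ has to be simulated. When $|w|$ is of order $k^{-1/2}$, this allows all but a few of the $k$ factors of $\varphi(w)^k$ to be left unsimulated.

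LEMMA 3. *Let $k\ge0$ and $w=se_0+it$, with $0<|s|\le\beta$ and $t\in\mathbf T$. There is an unbiased estimate $\Phi_k(w)$ of $\varphi(w)^k$ with*

$$E|\Phi_k(w)|^2\le C\,\overline\varphi(s,t)^{2k}$$

*and expected cost at most $C\{1+(k|w|^2)^4\}$.*

PROOF. Take $\Phi_0=1$. For $k\ge1$ let $\lambda=k|w|^4$, and let $N_1,\dots,N_k$ be independent Poisson variables with mean $\lambda$. Let $A_{ij}$ be independent copies of

$$A=\widehat\kappa\,W\{e^{w'Z(\omega)}-1-w'Z(\omega)\},$$

where $(\omega,W)$ is a weighted cycle independent of $\widehat\kappa$. Define

$$\Phi_k(w)=\prod_{i=1}^k\Big(1+w'b_\theta+\lambda^{-1}\sum_{j=1}^{N_i}A_{ij}\Big). \tag{3.4}$$

The factors are independent, with mean $\varphi(w)$ and second absolute moment $|\varphi(w)|^2+E|A|^2/\lambda$. The expression in braces has modulus at most $|w|^2\|\omega\|^2e^{\beta\|\omega\|}$, so (3.1) gives $E|A|^2\le C|w|^4$. As $\overline\varphi$ is bounded away from zero,

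$$E|\Phi_k(w)|^2\le(\overline\varphi^{\,2}+C/k)^k\le C\overline\varphi^{\,2k}.$$

To compute (3.4), first draw $N=\sum N_i$, which is Poisson with mean $(k|w|^2)^2$. Then draw $N$ uniform labels in $\{1,\dots,k\}$ and group them, using $O(N^2)$ operations. The factors that receive no label contribute a single power of $1+w'b_\theta$. □

3.3. *Randomized inversion.* Let $l\ge0$ be an integer, and put

$$h=l+1,\qquad \sigma=\beta h^{-1/2},\qquad \eta=\exp(-h^{1/3}).$$

In the nonlattice case let $\zeta=(0,\eta\mathsf N)$, with $\mathsf N$ standard normal in $\mathbf R^d$. In the lattice case let $\zeta=0$. Write $\varphi_\zeta$ for the characteristic function of $\zeta$. The convolution of $R_\theta^{*k}$ with the law of $\zeta$ has the density

$$u_k(y)=(2\pi)^{-d-1}\int_{\mathbf T}e^{-w'y}\varphi(w)^k\varphi_\zeta(t)\,dt,\qquad w=se_0+it, \tag{3.5}$$

on $\mathbf Z\times\mathbf E$, for any $|s|\le\beta$. By (3.2), the convolution of $U_\theta$ with the law of $\zeta$ has the density $u=\kappa\sum_k u_k$.

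Draw $k\in\mathbf Z$ and $t\in\mathbf R^{d+1}$ independently from

$$v_1(k)\propto e^{-\sigma|k-2l|/4},\qquad v_2(t)\propto(1+h|t|^2)^{-(d+10)/2}.$$

Take $s=\sigma$ if $k\le2l$ and $s=-\sigma$ otherwise. For $y$ with time coordinate $l$, let $\widehat u(y)=0$ if $k<0$ or $t\notin\mathbf T$. Otherwise, using a fresh copy of $\widehat\kappa$, let

$$\widehat u(y)=\frac{\widehat\kappa\,\varphi_\zeta(t)\,\mathrm{Re}\{e^{-w'y}\Phi_k(w)\}}{(2\pi)^{d+1}v_1(k)v_2(t)}. \tag{3.6}$$

Let $\Delta\subset\{l\}\times\mathbf E$ be a translate of a cell, and let $f$ be a bounded Borel function vanishing outside $\Delta$. We remove the smoothing bias by a correction that is rarely computed. Draw $y$ uniformly from $\Delta$ and a Bernoulli variable $\iota$ with mean $h^{-2}$. Only if $\iota=1$, draw $\zeta$ and make a weighted draw from $\Pi_\theta^{\otimes l}$, with weight $W$. Let $y_0=0,y_1,\dots,y_l$ be the partial sums of $Z$ over its cycles. Define

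$$\widehat U(f)=f(y)\widehat u(y)+\iota\,h^2W\sum_{i=0}^l\{f(y_i)-f(y_i+\zeta)\}. \tag{3.7}$$

THEOREM 3. *The estimate $\widehat U(f)$ is unbiased for $\int f\,dU_\theta$. It evaluates $f$ at most three times and otherwise has expected cost at most $C$. If $|f|\le1$, then*

$$E\widehat U(f)^2\le Ch^{-d}+Ch^2\rho(f)^\alpha,\quad\text{where }\ \rho(f)=E\int|f(y)-f(y+\zeta)|\,U_\theta(dy)\le2. \tag{3.8}$$

*Moreover, $u\le Ch^{-d/2}$ on $\{l\}\times\mathbf E$.*

PROOF. Since $k\le2l+|k-2l|$ and $4C_1\sigma\le1$, our choice of $s$ gives

$$-sl+k(s/2+C_1s^2)\le C-\sigma|k-2l|/4.$$

Also $v_1(k)\ge\varepsilon h^{-1/2}e^{-\sigma|k-2l|/4}$. Lemma 3 therefore yields

$$E\widehat u(y)^2\le C\sqrt h\sum_{k\ge0}e^{-\sigma|k-2l|/4}G_k,\qquad G_k=\int_{\mathbf T}e^{-2\varepsilon_1k\min(|t|^2,1)}\frac{\varphi_\zeta(t)^2}{v_2(t)}\,dt.$$

Here $1/v_2(t)=Ch^{-(d+1)/2}(1+h|t|^2)^{(d+10)/2}$. For all $k$ we have $G_k\le Ch^C\eta^{-C}\le C\exp(Ch^{1/3})$. The terms with $k<l$ thus contribute at most

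$$Ch^{3/2}\exp(Ch^{1/3}-\sigma l/4)\le Ch^{-d}.$$

For $k\ge l$, splitting the integral at $|t|=1$ gives

$$G_k\le Ch^{-d-1}+C\exp(Ch^{1/3}-2\varepsilon_1l)\le Ch^{-d-1}.$$

Since $\sum_ke^{-\sigma|k-2l|/4}\le C\sqrt h$, it follows that $E\widehat u(y)^2\le Ch^{-d}$. By (3.5) and Fubini's theorem, $E\widehat u(y)=u(y)$, which also proves the bound on $u$.

The first term in (3.7) consequently has mean $E\int f(y+\zeta)U_\theta(dy)$. Each cycle advances time by at least one step. Hence at most one $y_i$ has time coordinate $l$, no sum of more than $l$ cycles has it, and $U_\theta(\{l\}\times\mathbf E)\le1$. The second term therefore has mean $E\int\{f(y)-f(y+\zeta)\}U_\theta(dy)$, and the sum in it has modulus at most 2 when $|f|\le1$. By (3.1), its second moment is at most $Ch^2\rho(f)^\alpha$.

Finally, $k|w|^2=(k/h)(\beta^2+h|t|^2)$ has a bounded fourth moment, so $\widehat u(y)$ has bounded expected cost by Lemma 3. The correction simulates $l^2$ cycles with probability $h^{-2}$. □

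**4. Earlier visits to the target and proof of Theorem 1.**

4.1. *Looking back from a cell.* Assume (R1). For $z=(n,x)$ let $\bar\mu_z=(1,\nabla\psi(\theta_z))$, and put $\phi(\theta)=\theta'\nabla\psi(\theta)-\psi(\theta)$. For $0\le j\le n$, the function $\theta\mapsto\langle\theta,z-j\bar\mu_z\rangle$ is concave, and its gradient at $\theta_z$ does not depend on $j$. It is therefore maximized over $\Theta$ at $\theta_z$, so

$$I(z-j\bar\mu_z)=I(z)-j\phi(\theta_z),\qquad 0\le j\le n. \tag{4.1}$$

For $z\in\mathcal Z$, either $\theta_z\in\partial\Theta$ or $\nabla\psi(\theta_z)=x/n$. In both cases $|\theta_z|\ge\varepsilon$, and hence $\phi(\theta_z)\ge\varepsilon$. Taking $j=n$ in (4.1) and using $I(0,x)\ge\varepsilon|x|$, we obtain $I(z)\ge\varepsilon|z|$ on $\mathcal Z$.

In particular, $\Gamma(B)<\infty$, and $I_B$ is attained at some $z_*\in\mathcal Z$, for which $\gamma(z_*)\ge\varepsilon I_B^{-d/2}e^{-I_B}$. At most $C(1+a)^{d+1}$ points of $\mathcal Z$ have $I(z)\le a$. Therefore

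$$\sum_{z\in\mathcal Z:\ I(z)>(1+1/(2K))I_B}n^{d+7}\gamma(z)\le Ce^{-(1+1/(4K))I_B}\le C\gamma(z_*). \tag{4.2}$$

A *window* of order $m\ge0$ is a string $\omega$ made of $m+1$ blocks: $m$ cycles, followed by a nonempty initial part of a cycle. On such windows put

$$\Pi_{\theta,m}=\Pi_\theta^{\otimes m}\otimes\Pi_\theta^*.$$

For $0\le j\le|\omega|$, let $Y_j$ be the space-time displacement over the last $j$ steps of $\omega$. We say that $z=(n,x)$ *sees* $z'\in\mathbf N\times\mathbf Z^d$ at lag $j$ if $j\le|\omega|$, the time coordinate of $z'$ is $n-j$, and $|z'-z+Y_j|_\infty\le2$. Given $\omega$ and $j$, each point sees at most $5^d$ points and is seen by at most $5^d$ points.

LEMMA 4. *Let $\mathcal Z$ be any subset of $\mathbf N\times\mathbf Z^d$ satisfying* (R1).

(a) *For $j\ge\max(m,1)$,*

$$\sum_{z\in\mathcal Z}\gamma(z)\,\Pi_{\theta_z,m}\{z\text{ sees a point of }\mathcal Z\text{ at lag }j\}\le Ce^{-\varepsilon j}\sum_{z\in\mathcal Z}\gamma(z).$$

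(b) *For $z\in\mathcal Z$, $m\ge0$ and $a\ge0$,*

$$\Pi_{\theta_z,m}\{z\text{ sees some }z'\text{ with }I(z')\ge I(z)+a\}\le Ce^{-\varepsilon a}.$$

The averaging in (a) is essential. A cell deep inside the target sees the target at many lags, but its weight is much smaller than that of the cells it sees.

PROOF. By (4.1) and the Lipschitz property of $I$, there are $C_2,\varepsilon_2>0$ such that

$$I(z')\le I(z)-\varepsilon_2j+C_2|Y_j-j\bar\mu_z|+C_2 \tag{4.3}$$

whenever $z\in\mathcal Z$ sees $z'$ at lag $j$.

The vector $Y_j-j\bar\mu_z$ consists of the centered displacements of at most $j$ complete cycles, counted from the end, and at most two remainders. Each remainder is bounded by $C$ times the norm $\|\cdot\|$ of its block. Under $\Pi_{\theta_z,m}$, whose mass is bounded, the complete cycles are independent and their centered displacements have mean zero. All blocks have bounded exponential moments. Bernstein's inequality and a union bound over the last $j+1$ blocks give, for each fixed $\delta>0$,

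$$\Pi_{\theta_z,m}\{|\omega|\ge j,\ |Y_j-j\bar\mu_z|\ge a\}\le C_\delta e^{-\varepsilon_\delta a}\qquad\text{for }a\ge\delta j. \tag{4.4}$$

For $a\ge2C_2$, (4.3) shows that the event in (b) requires $|Y_j-j\bar\mu_z|\ge\varepsilon(a+j)$ for some $j\ge1$. Summing (4.4) over $j$ proves (b), which is trivial for smaller $a$.

For (a), the windows with $|Y_j-j\bar\mu_z|>\varepsilon_2j/(2C_2)$ are handled by (4.4). For the other windows, (4.3) gives

$$\gamma(z)\le Ce^{-\varepsilon_2j/2}\gamma(z') \tag{4.5}$$

whenever $z$ sees $z'$ at lag $j$. To sum over $z$, we dominate all the measures $\Pi_{\theta,m}$ by the single measure

$$\overline\Pi_m(d\omega)=e^{I(Z(\omega))}\Pi_{0,m}(d\omega).$$

There are points $\theta_i\in\Theta$, at most $C(m+1)^d$ in number, such that $I(y)\le\max_i\langle\theta_i,y\rangle+\varepsilon_0|y|/(m+1)$ for all $y$. Jensen's inequality, applied to each cycle, gives $\int e^{\varepsilon_0\|\omega\|/(m+1)}d\Pi_{\theta_i,m}\le C$. Hence $\overline\Pi_m$ has mass at most $C(m+1)^d$.

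For fixed $\omega$, each $z'$ is seen at lag $j$ by at most $5^d$ points. By (4.5), the remaining windows thus contribute at most $C(m+1)^de^{-\varepsilon_2j/2}\sum_{z'\in\mathcal Z}\gamma(z')$. Since $m\le j$, (a) follows. □

4.2. *The estimate.* The *path* of a window $\omega$ started at $y$ consists of the points $y+Z(\omega_i)$, $1\le i\le|\omega|$. An *earlier visit* is a point of the path, other than the last, that lies in $B$. Set $\chi_z(y,\omega)=0$ unless the last point lies in $B\cap\Delta_z$. If it does, and $\omega$ has order $m$, set

$$\chi_z(y,\omega)=\begin{cases}1,&\text{if }m=0\text{ and there is no earlier visit},\\ -1,&\text{if }m\ge1\text{ and the latest earlier visit is in the first block},\\ 0,&\text{otherwise.}\end{cases}$$

The estimate is computed in four steps, with fresh randomness in each.

1. Draw $y^*$ from $v$, and let $z=(n,x)$ be its coordinatewise integer part. If $n<1$, return 0. Otherwise put $\theta=\theta_z$.
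2. Simulate the first cycle from the given initial law under $Q_\theta$. Record $\tau$, and $Z_j,L_j,W_j$ for $j\le\tau$, and note when, if at all, this cycle first visits $B$.
3. Draw $m\ge0$ with probability $v_0(m)\propto(m+1)^{-4}$. Using Lemma 1, make a weighted draw $(\omega,W)$ from $\Pi_{\theta,m}$.
4. Put $l=n-\tau-|\omega|$. If $T\le\tau$ or $l<0$, let $\widehat R=0$. Otherwise let $\widehat R=W_\tau W\widehat U(f)/v_0(m)$, where

$$f(y)=\chi_z(Z_\tau+y,\omega)\exp\{-\langle\theta,Z_\tau+y+Z(\omega)-z\rangle\}. \tag{4.6}$$

The function $f$ is bounded by $C$ and vanishes outside $\Delta_z-Z_\tau-Z(\omega)$, which has time coordinate $l$. The output is

$$\widehat p=\widehat p_z/v(y^*),\qquad \widehat p_z=L_n\mathbf 1_{\{T=n\le\tau,\ Z_n\in\Delta_z\}}+e^{-I(z)}\widehat R. \tag{4.7}$$

Thus only the first cycle and a short final window are checked against $B$. Theorem 3 accounts for the $l$ steps between them.

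PROOF OF THEOREM 1. *Cost.* Steps 2 and 3 simulate $m^2+2$ cycles, and $\sum m^2v_0(m)<\infty$. An evaluation of $f$ costs $O(|\omega|)$, and $|\omega|$ is at most the number of steps simulated in step 3. The bound on the expected cost follows from (C3) and Theorem 3.

*Mean.* Fix $z$. The first term of $\widehat p_z$ has mean $P\{T=n\le\tau,\ Z_n\in\Delta_z\}$. In the mean of $e^{-I(z)}\widehat R$, the tilts of the first cycle, of $U_\theta$ and of $\Pi_{\theta,m}$ cancel the exponential factors. What remains is

$$\sum_{m\ge0}E\Big[\mathbf 1_{\{T>\tau\}}\iint\chi_z(Z_\tau+y,\omega)\,U_0(dy)\,\Pi_{0,m}(d\omega)\Big], \tag{4.8}$$

in which only $m<n$ contribute.

Consider a trajectory with $\tau(k+1)<n\le\tau(k+2)$, $k\ge0$. For $0\le m\le k$, let $\omega^{[m]}$ be its window of order $m$ ending at time $n$, which starts from $Z_{\tau(k+1-m)}$. By the independence of the cycles, (4.8) is the expectation of

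$$\mathbf 1_{\{T>\tau,\ n>\tau\}}\sum_{m=0}^k\chi_z(Z_{\tau(k+1-m)},\omega^{[m]}).$$

Suppose that $Z_n\in B\cap\Delta_z$. If there is no visit to $B$ strictly between $\tau$ and $n$, the sum equals 1. If the latest such visit is in the final block, every term is 0. Otherwise the term $m=0$ equals 1 and exactly one other term equals $-1$. Hence (4.8) equals $P\{T=n>\tau,\ Z_n\in\Delta_z\}$, and

$$E\widehat p_z=P\{T=n,\ Z_n\in\Delta_z\}.$$

For $z\notin\mathcal Z$ we have $\widehat p_z=0$. Integrating over $y^*$ gives $E\widehat p=p(B)$, with integrability supplied by the bound below.

*Second moment.* Fix $z\in\mathcal Z$ and condition on steps 2 and 3, with $l\ge0$. Theorem 3 always gives $E\widehat U(f)^2\le Cn^2$. We claim that if every point seen by $z$ is critical, then

$$E\widehat U(f)^2\le Cn^{-d}(\tau+|\omega|)^{d+2}. \tag{4.9}$$

This follows from the crude bound when $\tau+|\omega|>n/2$. Otherwise $n/2<h\le n$, and by (3.8) it suffices to show that $\rho(f)\le C\exp(-\varepsilon n^{1/3})$. In the lattice case $\rho(f)=0$.

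In the nonlattice case put $r=\sqrt\eta$, and let $y,\tilde y\in\{l\}\times\mathbf R^d$ satisfy $|y-\tilde y|\le r$. Both $f(y)$ and $f(\tilde y)$ vanish unless the path started at $Z_\tau+y$ ends within distance 1 of $\Delta_z$. In that case all its points lie in cells seen by $z$. Moreover, $|f(y)-f(\tilde y)|\le Cr$ unless the last point is within $r$ of the boundary of $\Delta_z$, or some point is within $r$ of the boundary of the corresponding section of $B$. By (R2), these exceptional $y$ have measure at most $Cn^{K+1}r^{1/K}$.

Apply this with $\tilde y$ distributed according to $U_\theta$ and $y=\tilde y+\zeta$. Since $u\le C$ and $P\{|\zeta|>r\}\le d\eta$,

$$\rho(f)\le C(\eta+r+n^{K+1}r^{1/K})\le C\exp(-\varepsilon n^{1/3}).$$

This proves (4.9).

For $m\ge1$, let $\mathcal E_{z,m}$ be the set of windows for which $z$ sees a point of $\mathcal Z$ at some lag $j\ge m$. Let $\mathcal E_{z,0}$ be the set of all windows of order 0. Outside $\mathcal E_{z,m}$ we have $f\equiv0$, and so $\widehat U(f)=0$. Let $\mathcal N_{z,m}$ be the set of windows for which $z$ sees a noncritical point. By (3.1) and (C1), $E[W_\tau^2\tau^{d+2}]\le C$. Therefore

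$$E\widehat R^2\le C\sum_{m<n}(m+1)^4\Big\{n^{-d}E[W^2|\omega|^{d+2};\mathcal E_{z,m}]+n^2E[W^2;\mathcal N_{z,m}]\Big\}.$$

Now use (3.1), the Cauchy–Schwarz inequality and the bound $\int|\omega|^a\,d\Pi_{\theta,m}\le C_a(m+1)^a$ to obtain

$$n^dE\widehat R^2\le C\sum_{m\ge0}(m+1)^{d+6}\,\Pi_{\theta_z,m}(\mathcal E_{z,m})^{\alpha/2}+Cn^{d+7}\sup_m\Pi_{\theta_z,m}(\mathcal N_{z,m})^\alpha. \tag{4.10}$$

Multiply (4.10) by $\gamma(z)$ and sum over $\mathcal Z$. By Lemma 4(a) and Jensen's inequality,

$$\sum_{z\in\mathcal Z}\gamma(z)\,\Pi_{\theta_z,m}(\mathcal E_{z,m})^{\alpha/2}\le Ce^{-\varepsilon m}\Gamma(B),$$

so the first term contributes at most $C\Gamma(B)$.

For the second term, suppose first that $I(z)\le(1+1/(2K))I_B$. Then every noncritical $z'$ has $I(z')-I(z)\ge I_B/(2K)\ge\varepsilon n$, and Lemma 4(b) bounds the term by $C$. The other $z$ contribute at most $C\gamma(z_*)$, by (4.2). Hence

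$$\sum_{z\in\mathcal Z}\gamma(z)\,n^dE\widehat R^2\le C\Gamma(B).$$

The first term of $\widehat p_z$ is at most $Ce^{-I(z)}W_n\mathbf 1_{\{\tau\ge n\}}$, and $E[W_n^2;\tau\ge n]\le Ce^{-\alpha\varepsilon_0n}$ by (3.1) and (C1). Since $e^{-2I(z)}=n^d\gamma(z)^2$, condition (2.2) now gives

$$E\widehat p^{\,2}\le K\Gamma(B)\sum_{z\in\mathcal Z}\frac{E\widehat p_z^{\,2}}{\gamma(z)}\le C\Gamma(B)^2.$$

By Theorem 2, this is at most $Cp(B)^2$. □

**5. Implementation and examples.** Condition (2.2) requires only domination up to a constant, so $\Gamma(B)$ need not be computed. The following examples give explicit choices of $v$.

EXAMPLE 1. Let $\mathcal S\subset\mathbf N$ be any nonempty set of inspection times, and let

$$B=\{(n,x):n\in\mathcal S,\ I(n,x)\ge c_n\}.$$

For i.i.d. increments this is the rejection region of a repeated generalized likelihood ratio test. Assume only that $c_n/n$ lies in a fixed compact subinterval of $(0,\min_{\partial\Theta}\phi)$ and that $\min c_n$ is large. No regularity of $\mathcal S$ or of $n\mapsto c_n$ is needed.

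Condition (R1) holds because $I$ is Lipschitz and $I(n,n\mu_0)=0$. Condition (R2) holds because the sections of $B$ are complements of convex sets. For large $K$, a critical $z\in\mathcal Z$ has $I(z)/n$ bounded away from $\min_{\partial\Theta}\phi$ from below. By (4.1), its slope and those of nearby cells are in $\nabla\psi(\Theta^o)$. A bounded spatial move in the direction $\theta_z$ then verifies (R3).

Along each ray from $n\mu_0$, the convex function $I(n,\cdot)$ reaches $c_n$ at a distance of order $n$. Beyond that distance its slope lies between two positive constants. Integration in polar coordinates and Theorem 2 give

$$C^{-1}\sum_{n\in\mathcal S}n^{d/2-1}e^{-c_n}\le p(B)\le C\sum_{n\in\mathcal S}n^{d/2-1}e^{-c_n}. \tag{5.1}$$

To draw from $v$, choose $n$ with probability proportional to its term in (5.1), and a time coordinate uniform on $[n,n+1)$. Then choose a uniformly distributed ray from $n\mu_0$. Finally choose a positive radius from a truncated Cauchy law of unit scale, centered where the ray meets the boundary. The same polar estimates give (2.2).

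EXAMPLE 2. In Corollary 1, let $J$ be nondegenerate and put $I_*=\min_{\overline D}I$. Suppose that each minimizer is the origin of a $C^1$ chart $(t_0,\dots,t_d)\in[-1,1]^{d+1}$, lying in $\{s>0\}$, with two properties. First, $D$ is an intersection of some of the half-spaces $\{t_i\ge0\}$. Second, on $D$, $I-I_*$ lies between two positive multiples of $\sum_{i\le k}|t_i|^{a_i}$, where $a_i\ge1$. A nondegenerate point or manifold of minimizers in the smooth part of the boundary has exponents $(1,2,\dots,2)$.

Cover the minimizers by the middle halves of finitely many charts. In each chart let the coordinates be independent on $[-1,1]$, with density proportional to $(1+c^{2/a_i}t_i^2)^{-1}$ for $i\le k$, and uniform for $i>k$. Draw $y^*/c$ from the equally weighted mixture of these laws and a fixed multivariate Cauchy law.

To check (2.2), put $\lambda=\sum_{i\le k}1/a_i$ for a given chart. On the part of $cD$ in that chart,

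$$v(y)\ge\varepsilon c^{\lambda-d-1}e^{cI_*-I(y)}.$$

This persists within a bounded distance of the part in the middle half, because $a_i\ge1$. Integrating $e^{-I}$ near the origin of the chart gives $\Gamma(B_c)\ge\varepsilon c^{d/2+1-\lambda}e^{-cI_*}$, since each point of $cD$ there is within a bounded distance of a cell of $B_c$ (see the proof of Corollary 1). Together these bounds give (2.2) near the minimizers. Elsewhere on $cD$ we have $I(y)\ge cI_*+\varepsilon(c+|y|)$, so the Cauchy component suffices.

The charts do not depend on $c$, so in this example the preparation of $v$ does not grow with $c$ either. For (1.3), the same construction applies to the spatial coordinates alone.

REMARK 1. Knowledge of $\psi$ cannot be dropped from Theorem 1, as a standard two-point argument shows. Let the $\xi_i$ be Bernoulli with unknown mean $\mu\in[1/4,1/3]$, and let $p_n(\mu)=P\{S_n\ge n/2\}$. Then

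$$\frac{d}{d\mu}\log p_n(\mu)=\frac{E(S_n-n\mu\mid S_n\ge n/2)}{\mu(1-\mu)}\ge\frac{3n}4.$$

Hence $p_n(1/4+4/n)\ge e^3p_n(1/4)$ for $n\ge48$. Suppose that a procedure sees only simulated increments and has relative error at most $1/2$ with probability at least $3/4$. It then tests between these two means with both error probabilities at most $1/4$. The Kullback–Leibler divergence per increment is $O(n^{-2})$, so Wald's lower bound forces an expected number of increments of order at least $n^2$.

REMARK 2. A single replication of $\widehat p$ can be negative. The constants in Theorem 1 depend on the dimension and on the model, and we have not optimized them or compared the method numerically with importance sampling. Targets that approach the mean direction are excluded by (R1).

## APPENDIX

PROOF OF THEOREM 2. We first bound $U_\theta(\Delta)$ for a translate $\Delta\subset\{l\}\times\mathbf E$ of a cell. Integrating the bound on $u$ in Theorem 3 over the spatial 1-neighborhood of $\Delta$, and using $P\{|\zeta|\le1\}\ge\varepsilon$, gives

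$$U_\theta(\Delta)\le C(l+1)^{-d/2}. \tag{A.1}$$

For a lower bound, take $s=0$ and $k\ge l$ in (3.5). The laws $R_\theta$ have bounded third moments. Their covariance matrices $\Sigma_\theta$ are uniformly positive definite, by (3.3). The range $|t|>1$ contributes at most $C\exp(Ch^{1/3}-\varepsilon_1k)$ to (3.5). On the rest, replace $t$ by $t/\sqrt k$ and use (3.3) for dominated convergence. This yields

$$k^{(d+1)/2}u_k(y)-\mathfrak n_\theta\big((y-kb_\theta)/\sqrt k\big)\to0\qquad\text{as }l\to\infty,$$

uniformly in $\theta$, $y$ and $k\ge l$, where $\mathfrak n_\theta$ is the centered normal density with covariance $\Sigma_\theta$.

Suppose that $\Delta$ lies within a fixed distance of $l(1,\nabla\psi(\theta))$. Summing over $2l\le k\le2l+\sqrt l$ gives $u\ge\varepsilon l^{-d/2}$ on $\Delta$ for large $l$. In the nonlattice case, integrate over the concentric cube of side $1/2$ and subtract $P\{|\zeta|\ge1/4\}$. In both cases,

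$$U_\theta(\Delta)\ge\varepsilon l^{-d/2}\qquad\text{for all large }l. \tag{A.2}$$

Let $V=\sum_{k\ge1}P\{Z_{\tau(k)}\in\cdot\}$ and $V_\theta(dy)=e^{\langle\theta,y\rangle}V(dy)$. Then $V_\theta$ is the convolution of $U_\theta$ with the tilted measure of $Z_\tau$ for the first cycle. The latter has bounded exponential moments, and mass at least $\varepsilon$ on a fixed ball. Since

$$(l-j+1)^{-1}\le(j+1)/(l+1)\qquad\text{for }0\le j\le l, \tag{A.3}$$

both (A.1) and (A.2) hold for $V_\theta$ as well.

For $z=(n,x)$ and $\theta=\theta_z$, split according to whether $n\le\tau$. By (C1), (A.1) and (A.3),

$$P\{Z_n\in\Delta_z\}\le Ce^{-I(z)}\Big\{e^{-\varepsilon_0n}+\int V_\theta(\Delta_z-Z(\omega))\,\Pi^*_\theta(d\omega)\Big\}\le C\gamma(z).$$

Summing over $\mathcal Z$ gives $p(B)\le C\Gamma(B)$.

For the lower bound, let $\mathcal Z^\circ$ consist of those $z=(n,x)$ with $\Delta_z\subset B$ and $x/n\in\nabla\psi(\Theta)$. Let $B^\circ$ be the union of their cells, and put $\Gamma^\circ=\sum_{z\in\mathcal Z^\circ}\gamma(z)$. By (R3), the critical points of $\mathcal Z$ contribute at most $C\Gamma^\circ$ to $\Gamma(B)$. By (4.2), so do the others, because $z_*$ is critical. Thus $\Gamma(B)\le C\Gamma^\circ$.

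On $\mathcal Z^\circ$ the slopes are bounded, so $n\ge\varepsilon I_B$, and (A.2) applies once $I_B$ is large. Let $N$ be the number of $k\ge1$ with $Z_{\tau(k)}\in B^\circ$. Then

$$\varepsilon\Gamma^\circ\le EN=V(B^\circ)\le C\Gamma^\circ.$$

Counting pairs of regeneration times that are $m+1$ cycles apart gives

$$E[N(N-1)]=2\sum_{z\in\mathcal Z^\circ}\sum_{m\ge0}\iint\mathbf 1_{\{y\in B^\circ,\ y+Z(\omega)\in\Delta_z\}}\,V(dy)\,\Pi_0^{\otimes(m+1)}(d\omega).$$

Tilt the term for $z$ by $\theta_z$, and use $\Pi_\theta^{\otimes(m+1)}\le\Pi_{\theta,m}$. The integrand vanishes unless $z$ sees a point of $\mathcal Z^\circ$ at lag $j=|\omega|>m$. By (A.1) and (A.3), the integral in $y$ is at most $Cn^{-d/2}j^{d/2}$. Lemma 4(a), applied to $\mathcal Z^\circ$, therefore gives

$$E[N(N-1)]\le C\sum_{m\ge0}\sum_{j>m}j^{d/2}e^{-\varepsilon j}\,\Gamma^\circ\le C\Gamma^\circ.$$

Consequently $p(B)\ge P\{N>0\}\ge(EN)^2/EN^2\ge\varepsilon\Gamma(B)$. □

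PROOF OF COROLLARY 1. We have $I(s,x)>0$ whenever $s\ge0$ and $x\ne s\mu_0$. By homogeneity, $I(y)\ge\varepsilon|y|$ on $\overline D$. Hence the set $M$ of minimizers is nonempty and compact, and the minimum $I_*$ is positive. By (ii), $M\subset D$. The hypotheses on $D$ also give $|x-n\mu_0|\ge\varepsilon(n+c)$ on $cD$, which implies (R1) for large $c$.

Cover $M$ by finitely many open balls whose doubles are neighborhoods as in (ii) and have slopes in $\nabla\psi(\Theta)$. Let $O$ be the union of these balls. Starting from any point of $c(D\cap O)$, move the time coordinate by at most 1 to an integer in $cJ$. Then move a sufficiently large fixed distance in the spatial direction given by (ii). This leads to a cell contained in $B_c$, with slope in $\nabla\psi(\Theta)$. In particular, $I_{B_c}=cI_*+O(1)$, which tends to infinity.

Choose $K$ so large that $I>(1+2/K)I_*$ on $D\setminus O$. For large $c$, every point of $cD$ within a bounded distance of a critical cell then lies in $cO$. The preceding construction proves (R3).

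Finally, a critical cell within distance 1 of the boundary of its section lies, after scaling by $1/c$, in one of the doubled balls. There $H$ vanishes on the boundary, so a point $y$ within $r$ of the boundary has $|H(y/c)|\le Cr/c$. By (ii), these points occupy a length of at most $Cr$ on each line in the distinguished direction. Fubini's theorem gives (R2). □
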